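# The Butterfly Effect in Large-Scale Multi-Agent Planning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Large planning problems become tractable when each agent has limited influence on the value of a solution. We ask whether near-optimal planning can also give each agent limited influence on the plans of the others, and show that in general it cannot. Consider $n$ agents sharing $m$ resources with convex Lipschitz costs, in a large population $n=\Omega(m/\epsilon^2)$. Take any planner that maps the problem and a random seed to a joint plan with expected loss at most $\epsilon n$. For small $\epsilon$ and $m=\Omega(\log(1/\epsilon))$, there are problems in which changing one agent changes the plans of $\min\{2^{\tilde\Omega(1/\epsilon)},\tilde\Omega(\sqrt m/\epsilon)\}$ others in expectation. This holds even if each agent makes a single request for three resources, fractional plans are allowed, and computation is unlimited. For agents with a bounded number of plans, smoothed Lagrangian relaxation matches both terms, up to a logarithmic factor in the exponent of the first and a polylogarithmic factor in the second. If each agent makes a single request for at most two resources, $O(1/\epsilon^2)$ changes suffice.**

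## I. Introduction

A service that plans for thousands of visitors, drivers or responders should produce good plans. It should also avoid making the advice given to many people hinge on what one person reports. Gordon et al. [1] obtained the first property from an *influence limit*: when no agent controls much utility or much of any resource, Lagrangian relaxation followed by randomized rounding is near-optimal. Their agents react only to average behavior, so it is natural to expect the second property too.

An exact optimizer can be unstable, because a small change can start a long chain of displacements. A planner that may lose $\epsilon$ per agent can cut such a chain after about $1/\epsilon$ steps. The question is whether a comparable remedy always exists.

We show that it does not. The *sensitivity* of a planner is the expected number of other agents whose plans change when one agent changes. Our contributions, for large populations and Lipschitz resource costs, are as follows.

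(a) **A lower bound for all planners** (Theorem 1). For small $\epsilon$ and $m=\Omega(\log(1/\epsilon))$, and already when each agent makes one request for three resources, the sensitivity is at least
$$c\,\min\Big\{2^{c/(\epsilon\ln(1/\epsilon))},\ \frac{\sqrt m}{\epsilon\log^2(m/\epsilon)}\Big\},$$
where $c>0$ is an absolute constant. The bound also applies to approximate solutions of the underlying packing linear program.

(b) **Nearly matching planners** (Theorem 2). With at most $K$ plans per agent and a fixed influence limit, we achieve sensitivity
$$\min\big\{2^{O(\sqrt K/\epsilon)},\ O(\sqrt{m\log K}/\epsilon)\big\}.$$
The second term is tight up to $O(\log^2(m/\epsilon))$, including its dependence on $K$, when $\epsilon\le1/\log^2m$ is small and $\log K$ is at most a small multiple of $m/\log(m/\epsilon)$.

(c) **A threshold between two and three resources** (Theorem 2). If each agent makes one request for at most two resources, sensitivity $O(1/\epsilon^2)$ is achievable. A third resource changes the dependence on accuracy from polynomial to nearly exponential.

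## II. Background: Lagrangian Relaxation

Lagrangian relaxation attaches a price to each shared resource. Given the prices, each agent solves its own *slave problem*, and a *master problem* adjusts the prices according to total demand. The outcome is a distribution over plans for each agent. In a large population, the agents can sample from these distributions independently with little loss [1].

Slave solutions can jump when prices move, and prices can jump when demand moves. Smoothing both sides removes these jumps [2], [3]. It controls changes in a Euclidean or entropic sense, whereas a count of affected agents is an $\ell_1$ quantity. Converting between the two costs the square root of the dimension. Our lower bound shows that, at modest accuracy, every method must pay this factor.

## III. Illustrative Domain

Consider a theme park that issues day passes. A resource $j$ is a time slot at an attraction, with integer capacity $d_j$. Patron $i$ requests a set $Q_i$ of slots and receives utility $c_i\in[0,1]$ if the whole request is admitted. We call such agents *single-minded*. Fig. 1 gives the planning problem.

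$$\max_{x\in\{0,1\}^n}\ \ \sum_i c_ix_i-\sum_j\max\Big(0,\ \sum_{i:\,j\in Q_i}x_i-d_j\Big)$$

*Figure 1. Centralized formulation of the day-pass problem*

Rejecting a patron who uses an overloaded slot never lowers this objective. The optimal value is therefore the same under hard capacities.

In the **three-slot problem**, every request contains exactly three slots and every utility is 1. The goal is then to admit as many patrons as possible.

## IV. Multi-Agent Planning Problem

### A. Factored Structure

There are $m$ resources. Resource $j$ has a fixed cost function $f_j:\mathbb R\to\mathbb R$ that is convex, nondecreasing and 1-Lipschitz. The *description* of agent $i$ consists of a nonempty set $X_i$ of at most $K$ plans, where $K\ge2$, with utilities $c_i(x)$ and consumption vectors $\ell_i(x)\in\mathbb R^m_{\ge0}$. A joint plan has value
$$V(x)=\sum_{i=1}^n c_i(x_i)-\sum_{j=1}^m f_j(y_j),\qquad y=\sum_i\ell_i(x_i). \tag{1}$$
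We write $V^*$ for the maximum.

A *fractional plan* $p$ gives each agent a distribution $p_i$ on $X_i$. We define $y(p)$ and $V(p)$ by using expected utilities and expected consumptions in Eq. 1. The function $V(p)$ is concave.

### B. Influence Limit

We assume that, for a constant $U\ge1$,
$$0\le c_i(x)\le1,\qquad \|\ell_i(x)\|_1\le U. \tag{2}$$
Replacing one agent and its plan then changes $V$ by at most $1+U$. The same bound follows for $V^*$.

Eq. 2 is an absolute version of the influence limit in [1], which is stated through shares of the optimal value and of each resource. In our hard instances every nonzero capacity is at least $n/(2m)$, so an agent's share of it also vanishes as $n$ grows.

### C. Sensitivity

A *planner* maps an instance and a random seed to a joint plan, with no limit on computation. It is *$\epsilon$-optimal* if $\mathbb E\,V(x)\ge V^*-\epsilon n$ on every instance.

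Two instances are *neighbors* if they differ only in the description of one agent $i_0$. The *sensitivity* of a planner is
$$S=\sup_{\text{neighbors}}\ \mathbb E\,\big|\{i\ne i_0:\ x_i\ne x_i'\}\big|,$$
where $x$ and $x'$ are its outputs on the two instances with the same seed. Sharing the seed ensures that mere resampling is not counted.

## V. Smoothed Lagrangian Relaxation

This section defines the planners that attain our upper bounds. Each computes a fractional plan from smoothed prices and then rounds it.

### A. Smoothed Prices

The conjugate $f_j^*$ has its domain in $[0,1]$. For $\nu_j>0$, define
$$\tilde f_j(y)=\max_{\lambda}\big[\lambda y-f_j^*(\lambda)-\nu_j\lambda^2/2\big].$$
The unique maximizer is the *price* $\lambda_j=\tilde f_j'(y)$, which is $1/\nu_j$-Lipschitz in $y$ [2]. Let $F(p)$ be $V(p)$ with each $f_j$ replaced by $\tilde f_j$. Then
$$V(p)\le F(p)\le V(p)+\tfrac12\sum_j\nu_j,\qquad \frac{\partial F}{\partial p_i(x)}=c_i(x)-\lambda^\top\ell_i(x). \tag{3}$$

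*Lemma 1:* Let $\lambda$ and $\lambda'$ be the prices of one resource for the pairs $(y,\nu)$ and $(y',\nu')$. Then
$$\operatorname{sgn}(\lambda-\lambda')\,(y-y')\ \ge\ \nu|\lambda-\lambda'|-|\nu-\nu'|.$$

*Proof:* Optimality gives $y-\nu\lambda\in\partial f_j^*(\lambda)$, and likewise for $\lambda'$. Subgradients are monotone, so
$$(\lambda-\lambda')\big[y-y'-\nu(\lambda-\lambda')-(\nu-\nu')\lambda'\big]\ge0.$$
The claim follows because $0\le\lambda'\le1$. ■

### B. Rounding

We use correlated sampling, in the spirit of [4]. The seed contains independent standard exponential variables $\omega_{i,x}$. Agent $i$ picks the plan that minimizes $\omega_{i,x}/p_i(x)$. The picks are independent across agents and have laws $p_i$.

*Lemma 2:* Independent plans with laws $p_i$ satisfy $\mathbb E\,V(x)\ge V(p)-U\sqrt{mn}$. If the rule above is applied to $p_i$ and $p_i'$ with the same seed, the picks differ with probability at most $\|p_i-p_i'\|_1$.

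*Proof:* The expected loss is at most $\sum_j\sqrt{\operatorname{Var}y_j}$. Since $\sum_j\operatorname{Var}y_j\le nU^2$, the Cauchy–Schwarz inequality gives the first claim.

For $x$ in both supports, both picks equal $x$ with probability
$$\Big(\sum_{v}\max\Big\{\frac{p_i(v)}{p_i(x)},\frac{p_i'(v)}{p_i'(x)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{p_i(x),p_i'(x)\}}{\sum_v\max\{p_i(v),p_i'(v)\}}.$$
With $\delta=\frac12\|p_i-p_i'\|_1$, these bounds sum to $(1-\delta)/(1+\delta)\ge1-2\delta$. ■

### C. The Planners

Define the weight of resource $j$, and two constants, by
$$w_j=1+\sum_i\sum_{x\in X_i}\ell_{ij}(x),\qquad \eta=\frac{\epsilon}{3KU},\qquad\beta=\frac U\eta.$$
Fig. 2 lists three ways to compute the fractional plan. Planner C is for single-minded agents, and there $p_i$ denotes the probability of admission.

| Planner | $\nu_j$ | Fractional plan |
|---|---|---|
| A | $2\epsilon n/(3m)$ | maximizer of $F(p)+\tau\sum_i\mathrm{Entropy}(p_i)$, with $\tau=\epsilon/(3\ln K)$ |
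| B | $\eta w_j$ | result of $L=\lceil6U\sqrt K/\epsilon\rceil$ accelerated gradient steps on $F$ |
| C | $\eta w_j$ | maximizer of $F(p)-\frac\tau2\sum_ip_i^2$, with $\tau=2\epsilon/3$ |

*Figure 2. The three planners. Each is followed by the rounding of Section V-B.*

Planner B starts from uniform distributions $q^1=p^0$ and iterates
$$p^t=\Pi\big(q^t+\nabla F(q^t)/\beta\big),\qquad q^{t+1}=p^t+\mu_t(p^t-p^{t-1}).$$
Here $\Pi$ is Euclidean projection onto each agent's simplex. The numbers $\mu_t\in[0,1]$ are the instance-independent coefficients of FISTA [5]. If $F$ is concave with $\beta$-Lipschitz gradient and $p^*$ maximizes it over fractional plans, then [5, Theorem 4.4] gives
$$F(p^*)-F(p^L)\le\frac{2\beta\|p^0-p^*\|_2^2}{(L+1)^2}. \tag{4}$$

## VI. Theoretical Results

We first prove the lower bound, then analyze the three planners, and finally consider planners that remember their earlier decisions.

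The idea behind the lower bound is to make the planning problem compute a Hadamard transform on $N$ coordinates. Patrons' requests encode the input, and the numbers of patrons admitted from other groups encode the output. The transform factors into $O(\log N)$ sparse layers, forming a butterfly network. Each layer is orthogonal, so the planner's errors add up across layers without being amplified in the direction of the signal. A near-optimal output must therefore remain correlated with the true transform. But the transform turns a unit change in one input into $N$ changes of size $1/\sqrt N$, which total $\sqrt N$. A preliminary chain of doublings contributes a further factor of nearly $1/\epsilon$.

### A. The Hard Instances

Fix $\epsilon\le1/4$, $n\ge m/\epsilon^2$, and integers $k\ge1$, $T\ge1$, $h\ge0$. Put
$$\kappa=\big\lceil\sqrt{2\ln(1/\epsilon)}\big\rceil\ge2,\qquad N=4^T,\qquad M=kN(T+h+1).$$
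Call these parameters *admissible* if
$$17M\le m,\qquad \theta:=\epsilon\kappa(2^h+\kappa)(T+h+1)\le\frac1{3000}. \tag{5}$$
For admissible parameters, set
$$\gamma=\Big\lfloor\frac{n}{26\kappa2^hM}\Big\rfloor,\qquad A=2^h\gamma,\qquad d=\kappa A.$$
Since $\kappa2^h\le1/\epsilon$ and $n\ge17M/\epsilon^2$, we have
$$\gamma\ge1,\qquad 26dM\le n\le52dM,\qquad \epsilon d\ge1. \tag{6}$$

*1) The circuit:* The $4\times4$ matrix $G=\frac12\mathbf 1\mathbf 1^\top-I$ is orthogonal and has entries $\pm\frac12$. Index $\mathbb R^N$ by $\{1,2,3,4\}^T$, and let $G_t$ apply $G$ along digit $t$. The product $W=G_T\cdots G_1=G^{\otimes T}$ has entries $\pm1/\sqrt N$.

The circuit has variable vectors $z^{-h},\dots,z^T\in\mathbb R^N$ and the equations
$$z^t-2z^{t-1}=0\quad(-h<t\le0),\qquad 2z^t-2G_tz^{t-1}=0\quad(1\le t\le T). \tag{7}$$
We write each scalar equation as a sum of terms $\pm z_v$, repeating a term whose coefficient is $\pm2$. Each scalar variable then has between two and six *occurrences*. The entries of $z^{-h}$ are the *inputs*. Their intended value is $\gamma\sigma$, for a sign vector $\sigma\in\{\pm1\}^N$.

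*2) The patrons:* For each occurrence of a variable, create a *positive group* and a *negative group* of patrons with utility 1. All patrons in a group request the same three resources, defined as follows.

- Arrange the groups of each variable in a cycle with alternating signs. Each consecutive pair shares a new *link* resource.
- Give each scalar equation a *direct* resource and a *mirror* resource. For each of its terms, the group with the sign of that term requests the direct resource. The other group requests the mirror resource.

The capacity of a resource is $d$ times the number of groups that request it.

Every group has $2d$ patrons, except for the groups of the inputs. The positive groups of input $b$ have $d+\gamma\sigma_b$ patrons, and its negative groups have $d-\gamma\sigma_b$. To arrange this, each occurrence of input $b$ has $2\gamma$ designated patrons who join the group of sign $\sigma_b$. An input has at most four occurrences. Flipping $\sigma_b$ therefore changes the descriptions of at most $8\gamma$ agents, and changes nothing else.

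For a joint plan, the *excess* of a group is its number of admitted patrons minus $d$. It lies in $[-d,d]$. We read off $z_v$ as the excess of a fixed positive group of $v$.

*3) Two versions:* In the *plain version*, $k=1$ and the *output* is $u=z^T$. This is a three-slot problem.

The *reader version* gives the dependence on $K$. Take $k$ disjoint copies of the construction, each with its own sign vector. In each copy add the equations $z^T_a-u_a=0$. The new occurrence of $z_a^T$ gets groups as above, so that variable now has three occurrences. The new direct and mirror resources have capacity $4d$.

For each index $a$, create $2dk$ *readers*, shared by all copies. A reader has utility 1 and chooses a plan $\pi\in\{\pm1\}^k$. In copy $\alpha$, it consumes $3/k$ units of the direct resource of the new equation $a$ if $\pi_\alpha=-1$, and $3/k$ units of the mirror resource otherwise. The output of copy $\alpha$ is
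$$u_a=\frac3{2k}\sum_{\text{readers of }a}\pi_\alpha\ \in[-3d,3d].$$
The readers thus put load $3d-u_a$ on the direct resource and $3d+u_a$ on the mirror resource.

Either version uses at most $14M$ resources and $26dM$ agents. We give the remaining resources capacity zero, and let the remaining agents request three of them. All costs are the hinge losses of Fig. 1, and Eq. 2 holds with $U=3$.

### B. The Lower Bound

Call $|y_j-d_j|$ the *imbalance* of resource $j$. Let $R$ be the total imbalance of a joint plan, and let $B=\frac13\sum_jd_j$.

*Lemma 3:* Every joint plan satisfies $R/3\le B-V\le2R/3$. Moreover, the input errors $\|z^{-h}-\gamma\sigma\|_1$ and the absolute residuals of all equations, summed over all copies, total at most $7R$.

*Proof:* Every plan has utility equal to one third of its total consumption. Hence $V=\sum_j[y_j/3-\max(0,y_j-d_j)]$, which gives the first claim.

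Let $\rho_v$ be the total imbalance of the links of variable $v$. The imbalance of a link is the absolute value of the sum of two consecutive excesses. Walking around the cycle, we see that every positive group of $v$ has excess within $\rho_v$ of $z_v$, and every negative group has excess within $\rho_v$ of $-z_v$. The absolute residual of an equation is therefore at most the imbalance of its direct resource plus the sum of $\rho_v$ over its terms $\pm z_v$. Each $\rho_v$ is counted at most six times.

For input $b$, the fixed positive group has excess $z_b^{-h}\le\gamma\sigma_b$. A neighboring negative group has excess $e\le-\gamma\sigma_b$. Thus
$$0\le\gamma\sigma_b-z_b^{-h}\le-(z_b^{-h}+e).$$
The right side is the imbalance of their link. This counts each $\rho_v$ at most once more. ■

From now on the sign vectors are independent and uniformly random, and expectations cover both the signs and the seed. In each copy, define the *signal* by $s^0=\sigma$ and $s^t=G_ts^{t-1}$.

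An entry of $s^t$ is a sum of $4^t$ independent terms $\pm2^{-t}$. By Hoeffding's inequality,
$$\mathbb E\,(|s^t_a|-\kappa)_+\le\int_\kappa^\infty2e^{-v^2/2}\,dv\le\frac2\kappa e^{-\kappa^2/2}\le\epsilon. \tag{8}$$

*Lemma 4:* The output of an $\epsilon$-optimal planner satisfies $\mathbb E\,R\le200\,\epsilon dM$.

*Proof:* Set $\zeta^t=2^{t+h}\gamma\sigma$ for $t\le0$, and $\zeta^t=As^t$ for $t\ge1$. These values satisfy Eq. 7 exactly. Obtain $\hat z$ by clipping each entry to $[-d,d]$ and rounding it to the nearest integer. The inputs are unchanged. By Eqs. 6 and 8, and because $A\le d/2$,
$$\mathbb E|\hat z_v-\zeta_v|\le\tfrac12+\epsilon A\le\epsilon d.$$

Admit $d+\hat z_v$ patrons from each positive group of $v$, and $d-\hat z_v$ from each negative group. The group sizes permit this. Reject all patrons who request resources of capacity zero.

All links are then balanced. The resources of Eq. 7 have expected total imbalance at most $12\epsilon dM$. Readers, if present, can match every $\hat z^T_a$ to within $3/2$, separately in each copy. This adds at most $3kN\le3\epsilon dM$.

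Lemma 3 now gives $\mathbb E[B-V^*]\le10\epsilon dM$. Applying it to the planner's output, and using Eq. 6, gives
$$\mathbb E\,R\le3(10\epsilon dM+\epsilon n)\le186\,\epsilon dM.\qquad■$$

*Lemma 5:* For admissible parameters, every $\epsilon$-optimal planner has $S\ge k\,2^{h+T}/24$.

*Proof:* We bound the correlation between the output $u$ and $s^T=W\sigma$ from both sides.

*The correlation is large.* Fix a copy. Telescoping the doubling layers gives
$$\langle z^0,\sigma\rangle\ge AN-2^h\Big(\|z^{-h}-\gamma\sigma\|_1+\sum_{-h<t\le0}\|z^t-2z^{t-1}\|_1\Big).$$
For $1\le t\le T$, let $r^t=z^t-G_tz^{t-1}$. Also let $r^{T+1}=u-z^T$ and $s^{T+1}=s^T$. Since each $G_t$ is orthogonal,
$$\langle u,W\sigma\rangle=\langle z^0,\sigma\rangle+\sum_{t=1}^{T+1}\langle r^t,s^t\rangle.$$
Every entry of $r^t$ has magnitude at most $4d$, so
$$|\langle r^t,s^t\rangle|\le\kappa\|r^t\|_1+4d\sum_a(|s_a^t|-\kappa)_+.$$
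This inequality holds pointwise, however the planner's errors depend on $\sigma$. We sum over copies and apply Lemma 3, Lemma 4 and Eq. 8:
$$\begin{aligned}
\sum_{\text{copies}}\mathbb E\langle u,W\sigma\rangle&\ge kAN-7(2^h+\kappa)\,\mathbb E R-4\epsilon dM\\
&\ge kAN(1-1404\,\theta)\ \ge\ kAN/2.
\end{aligned}$$
Hence some copy has $\mathbb E\langle u,W\sigma\rangle\ge AN/2$. We work with that copy.

*Low sensitivity makes the correlation small.* Let $\bar u(\sigma)$ be the mean of $u$ over the seed and the signs of the other copies. Let $\sigma^{(b)}$ be $\sigma$ with sign $b$ flipped.

The instances for $\sigma$ and $\sigma^{(b)}$ are joined by a path of at most $8\gamma$ neighbor steps. No agent that contributes to $u$ has its description changed along this path. When such an agent changes its plan, $u$ moves by at most $3/k$ in $\ell_1$ norm, in either version. Therefore
$$\|\bar u(\sigma)-\bar u(\sigma^{(b)})\|_1\le24\gamma S/k.$$
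Write $W_b$ for column $b$ of $W$, so that $\|W_b\|_\infty=N^{-1/2}$. Since $\sigma$ and $\sigma^{(b)}$ have the same law,
$$\mathbb E\langle u,W\sigma\rangle=\frac12\sum_{b}\mathbb E\big[\sigma_b\langle\bar u(\sigma)-\bar u(\sigma^{(b)}),W_b\rangle\big]\le\frac{12\gamma S\sqrt N}{k}.$$
Comparing the two bounds, with $A=2^h\gamma$ and $\sqrt N=2^T$, proves the lemma. ■

*Theorem 1:* There are absolute constants $c,\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $n\ge m/\epsilon^2$ and $\Lambda=\log_2(m/\epsilon)$. Let $k$ be an integer with $1\le k\le m/(68\Lambda)$. Every $\epsilon$-optimal planner for problems with $U=3$ and $K=2^k$ has
$$S\ \ge\ c\,\min\Big\{k\,2^{c/(\epsilon\ln(1/\epsilon))},\ \frac{\sqrt{mk}}{\epsilon\Lambda^2}\Big\}.$$
For $k=1$, the bound holds already for the three-slot problem. In that case it also holds for $(1-\epsilon)$-approximation under hard capacities. It holds as well for fractional outputs, with sensitivity measured by the $\ell_1$ change in admission probabilities.

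*Proof:* Let $c_1=1/12000$. Choose $\epsilon_0\le1/4$ so that $\epsilon\kappa^2(1+\log_2(1/\epsilon))\le c_1$ for all $\epsilon\le\epsilon_0$. Take the largest integers $T$ and $h$ with
$$17k4^T\Lambda\le m,\qquad \epsilon\kappa^2T\le c_1,\qquad 2^h\le\max\Big\{1,\frac{c_1}{\epsilon\kappa\Lambda}\Big\}.$$
The hypotheses give $T\ge1$. We have $T+1\le\log_2m$ and $0\le h\le\log_2(1/\epsilon)$. Hence $T+h+1\le\Lambda$, and so $17M\le m$.

Next, $\epsilon\kappa^2(T+h+1)\le2c_1$. Also $\epsilon\kappa2^h(T+h+1)\le2c_1$, by the previous bound if $h=0$ and by the choice of $h$ otherwise. Thus $\theta\le4c_1$, and the parameters are admissible.

Since $T$ is maximal, either $T+1>c_1/(\epsilon\kappa^2)$ or $2^{T+1}>\sqrt{m/(17k\Lambda)}$. In the first case, Lemma 5 gives the first term of the minimum. In the second case, it gives the second term, because $2^h\ge c_1/(2\epsilon\kappa\Lambda)$ and $\kappa=O(\sqrt\Lambda)$.

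For $k=1$, use the plain version. Hard capacities leave $V^*\le n$ unchanged, so a $(1-\epsilon)$-approximation is $\epsilon$-optimal. Finally, Lemmas 3–5 never use integrality of the planner's output, so they apply to fractional plans. ■

In the three-slot problem, a patron's expected utility is its probability of admission. The theorem thus also bounds the total expected utility that one patron can redistribute among the others, even though that patron moves $V^*$ by only a constant.

### C. The Upper Bounds

*Theorem 2:* Let $0<\epsilon\le1$ and $n\ge9U^2m/\epsilon^2$. The planners of Fig. 2 are $\epsilon$-optimal, and have the following sensitivities.

(a) Planner A has $S\le\frac{3U}{2\epsilon}\sqrt{m\ln K}$.

(b) Planner B has $S\le14^{\lceil6U\sqrt K/\epsilon\rceil}$.

(c) For single-minded agents who request at most two slots, with $K=U=2$, Planner C has $S\le180/\epsilon^2$.

*Proof:* We have $\sum_jw_j\le m+nKU\le2nKU$. By Eq. 3, price smoothing therefore costs at most $\epsilon n/3$ in each case. By Lemma 2, rounding costs at most $\epsilon n/3$. For $\epsilon$-optimality it remains to show that $F(p)\ge\max F-\epsilon n/3$.

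For Planners A and C, this follows from the ranges of their regularizers. For Planner B, the Cauchy–Schwarz inequality gives, for any displacement $v$,
$$\sum_j\frac{y_j(v)^2}{\eta w_j}\le\frac1\eta\sum_{j,i,x}\ell_{ij}(x)\,v_i(x)^2\le\beta\|v\|_2^2.$$
So $\nabla F$ is $\beta$-Lipschitz. Since $\|p^0-p^*\|_2^2\le2n$, Eq. 4 bounds the error by $4\beta n/(L+1)^2\le\epsilon n/3$.

For sensitivity, write $\Delta$ for the difference between two neighbors. By Lemma 2, it suffices to bound $\sum_{i\ne i_0}\|\Delta p_i\|_1$.

(a) The optimality conditions are
$$p_i(x)\propto\exp\big((c_i(x)-\lambda^\top\ell_i(x))/\tau\big).$$
Let $\delta$ be the change in the expected consumption of $i_0$, so that $\|\delta\|_2^2\le2U^2$. Let $\nu$ be the common value of the $\nu_j$. Pinsker's inequality and Lemma 1 give
$$\begin{aligned}
\tau\sum_{i\ne i_0}\|\Delta p_i\|_1^2&\le\tau\sum_{i\ne i_0}\langle\Delta p_i,\Delta\ln p_i\rangle=-\Delta\lambda^\top(\Delta y-\delta)\\
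&\le\|\Delta\lambda\|_2\|\delta\|_2-\nu\|\Delta\lambda\|_2^2\le\frac{U^2}{2\nu}.
\end{aligned}$$
By the Cauchy–Schwarz inequality, $S\le U\sqrt{n/(2\nu\tau)}$, which is the stated bound.

(b) Let $D_t$ and $E_t$ be the sums over $i\ne i_0$ of $\|\Delta p_i^t\|_1$ and $\|\Delta q_i^t\|_1$, respectively. Then $D_0=E_1=0$ and $E_{t+1}\le2D_t+D_{t-1}$.

Since $\|q_{i_0}^t\|_1\le3$ in both runs, the loads at $q^t$ satisfy $\|\Delta y\|_1\le U(E_t+6)$. Also $\|\Delta w\|_1\le2KU\le\beta$. By Eq. 3 and Lemma 1, the gradients of the unchanged agents differ in $\ell_1$ norm by at most
$$\sum_jw_j|\Delta\lambda_j|\le\|\Delta y\|_1/\eta+\|\Delta w\|_1\le\beta(E_t+7).$$

Projection onto a simplex is continuous and piecewise affine. On a piece with support size $s$, its Jacobian is $I-\mathbf 1\mathbf 1^\top/s$ on the support and zero elsewhere. It is therefore 2-Lipschitz in $\ell_1$, which gives $D_t\le4E_t+14$. Thus $D_1\le14$, and $D_t\le8D_{t-1}+4D_{t-2}+14$ for $t\ge2$. By induction, $D_t\le14^t$.

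(c) Let $\ell_i$ be the indicator vector of the request $Q_i$. At the optimum, $p_i$ is $(c_i-\lambda^\top\ell_i)/\tau$ clipped to $[0,1]$. So for $i\ne i_0$,
$$\Delta p_i=-a_i\,\Delta\lambda^\top\ell_i\quad\text{for some }a_i\in[0,1/\tau].$$
Let $\xi_j=\operatorname{sgn}\Delta\lambda_j$. Any two real numbers $v,v'$ satisfy
$$(v+v')(\operatorname{sgn}v+\operatorname{sgn}v')\ge0.$$
This is the step that fails for three resources. It implies that $\Delta p_i\,\xi^\top\ell_i\le0$ for all $i\ne i_0$, and hence that $\xi^\top\Delta y\le4$.

Summing Lemma 1 over resources gives
$$\eta\sum_jw_j|\Delta\lambda_j|\le4+\eta\|\Delta w\|_1\le5.$$
Therefore $\sum_{i\ne i_0}|\Delta p_i|\le5/(\eta\tau)=90/\epsilon^2$. The $\ell_1$ distance between the corresponding two-point distributions is twice this. ■

For single-minded agents, these bounds extend to hard capacities. After rounding, let each slot retain its $d_j$ users of lowest index, and reject anyone whom some slot does not retain. The utility lost is at most the hinge penalty saved. Adding or removing one request affects at most $U$ other patrons in this step, so the sensitivity becomes at most $(U+1)S+2U$.

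*Corollary 1:* Fix $U\ge3$. Let $\epsilon$ be sufficiently small and $n\ge9U^2m/\epsilon^2$. Let $S^*$ be the infimum of the sensitivities of $\epsilon$-optimal planners.

(i) If $\epsilon\le1/\log_2^2m$ and $1\le\log_2K\le m/(68\Lambda)$, then $S^*$ equals $\sqrt{m\log K}/\epsilon$ up to a factor $O(\Lambda^2)$.

(ii) If $K\ge2$ is fixed and $m\ge2^{1/\epsilon}$, then $2^{\Omega(1/(\epsilon\log(1/\epsilon)))}\le S^*\le2^{O(1/\epsilon)}$.

*Proof:* Apply Theorem 1 with $k=\lfloor\log_2K\rfloor$ in (i) and $k=1$ in (ii). For small $\epsilon$, the minimum is its second term in (i) and its first term in (ii). Theorem 2 gives the upper bounds. ■

When $\epsilon$ is constant and $K$ grows, our bounds do not match. We leave that regime open.

### D. Planners with Memory

Theorem 1 compares what a planner would do on two neighboring instances. It applies to an online planner that receives the agents in a fixed order, since the final plan is then a function of the instance and the seed. It does not say that a running system must make all of these changes at once. A system that remembers its previous plan can spread them out.

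*Lemma 6:* Let $0<\epsilon\le1$ and $n\ge9U^2m/\epsilon^2$. Along any fixed sequence of neighboring instances, a planner with memory can remain $\epsilon$-optimal while changing, in expectation, at most $3(1+U)/\epsilon$ other agents' plans per step.

*Proof:* Let $x^t$ be optimal for instance $t$, and start from $x^0$. At step $t$, every agent independently tosses a coin with success probability $\varphi=3(1+U)/(\epsilon n)$. On success, it adopts its plan in $x^t$. The agent whose description changed adopts that plan regardless of its coin. The bound on the number of changes is immediate.

At time $t$, the numbers of steps since each agent's last success, capped at $t$, are independent and identically distributed with mean at most $1/\varphi$. If they all equaled $a$, the joint plan would agree with $x^{t-a}$ except on at most $a$ changed agents. Its value would be at least $V^*-2(1+U)a$.

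The actual marginals are the average of these joint plans over $a$. By concavity, their value is at least $V^*-2\epsilon n/3$. The agents' plans are independent, so Lemma 2 completes the proof. ■

Thus, with enough resources, forgetting the previous plan raises the number of changes per step from $O(1/\epsilon)$ to $2^{\tilde\Omega(1/\epsilon)}$.

## VII. Related Work

The planning model and the idea of an influence limit come from Gordon et al. [1], whose guarantees concern solution value. Falsone et al. [6] study the probability that a new agent changes the exact optimum of a resource-sharing linear program. Classical sensitivity theorems for integer programs [7], and examples showing their tightness [8], also concern exact optima. They do not constrain a planner that may choose among all near-optimal solutions.

The sensitivity of approximation algorithms was studied for graph problems by Varma and Yoshida [9]. For knapsack, Kumabe and Yoshida [10] give average sensitivity $O(\epsilon^{-1}\log\epsilon^{-1})$ and a lower bound of $\Omega(1/\epsilon)$. For integral matching in graphs of maximum degree $D$, Yoshida and Zhang [11] obtain sensitivity $D^{O(1/\epsilon)}$. Theorem 2(c) is not comparable with this, since it assumes a large population and allows additive error. Liu et al. [12] use regularized relaxations to obtain stable algorithms for several problems, including packing programs.

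The closest lower bounds are those of Fleming and Yoshida [13]. They adapt probabilistically checkable proofs to obtain polynomial sensitivity bounds for NP-hard discrete problems. Theorem 1 applies to a sparse packing linear program, where neither integrality nor computational hardness is involved. We know of no earlier lower bound for approximate packing linear programs that is superpolynomial in $1/\epsilon$, or that shows the $\sqrt m$ loss of regularization to be necessary.

Several of our ingredients are standard. The planners combine smoothing [2], [3], correlated sampling [4] and accelerated gradient steps [5]. Lemma 6 adapts lazy rebuilding from dynamic matching [14]. Encoding linear equations as tight packing constraints is familiar from the complexity theory of positive linear programming [15]. Extracting a linear map from a Lipschitz map by averaging is a classical device in Banach space theory [16]. The main new step is to realize an orthogonal butterfly network as a planning problem, in a way that survives adversarial errors of total size $\epsilon n$.
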